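# Exact Rates of Shallow Neural Networks for Functions with Singularity on Hypersurfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaizumi and Fukumizu (2022) showed that deep neural networks (DNNs) are nearly minimax optimal for functions that jump across smooth hypersurfaces, and attributed this to depth. We determine, up to logarithms, what remains possible with one hidden layer. Let $D$ be the dimension and $\alpha$ the smoothness of the hypersurfaces. (i) For Lipschitz pieces, squared error $\delta$ requires $\delta^{-\kappa}$ neurons, and this number suffices, where $\kappa$ is the median of $D-1$, $2(D-1)/\alpha$ and $D$. In the middle regime this is the square of the size of an optimal DNN. The lower bound holds for every Lipschitz activation with polynomially bounded weights. (ii) Least squares over these networks has the exact rate $n^{-1/(1+\kappa)}$ at the best width below $n^{1-\epsilon}$. (iii) Hence shallow networks have two phase transitions. They improve on linear estimators only when $\alpha>2(D-1)/D$, and they gain nothing from smoothness beyond $\alpha=2$. The reason is that a shallow network must encode the hypersurface again for every direction in frequency space.

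## 1. Introduction

A proof that DNNs outperform kernel methods does not show that depth is responsible, because a network with one hidden layer also adapts its features to the data. We separate the two effects in nonparametric regression. The data are i.i.d. pairs with
$$Y_i=f^*(X_i)+\xi_i,\qquad X_i\in[0,1]^D,\quad i=1,\dots,n, \tag{1}$$
where $f^*$ is $\beta$-smooth away from finitely many $\alpha$-smooth hypersurfaces.

Imaizumi and Fukumizu (2022) proved that least squares over DNNs attains, up to logarithms, the minimax rate
$$n^{-1/(1+\kappa_{\rm DL})},\qquad \kappa_{\rm DL}=\max\Big\{\frac{D-1}{\alpha},\frac D{2\beta}\Big\}. \tag{2}$$
Their network first computes a hypersurface and then applies a step function to it. Their lower bounds for competing methods concern linear estimators, so they leave open how much of (2) survives without this composition.

This paper answers that question. For $\alpha\ge1$ and $\beta\ge1/2$, define
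$$\kappa_0=\begin{cases}D,&1\le\alpha\le 2(D-1)/D,\\ 2(D-1)/\alpha,&2(D-1)/D\le\alpha\le2,\\ D-1,&\alpha\ge2,\end{cases}\qquad \kappa=\max\Big\{\kappa_0,\frac D{2\beta}\Big\}. \tag{3}$$

Our first contribution is that the worst-case squared approximation error of $N$ neurons in one hidden layer is $\tilde\Theta(N^{-1/\kappa})$ (Theorems 1 and 2). The lower bound applies however the network is trained. The upper bound allows the hypersurfaces to cross or touch.

Our second contribution is that the worst-case risk of shallow least squares is $\tilde\Theta(N^{-1/\kappa}+N/n)$ for $N\le n^{1-\epsilon}$ (Theorem 3). For large $\beta$, the resulting phase diagram is as follows.

| Smoothness of the hypersurfaces | Linear estimators | One hidden layer | DNNs |
|---|---|---|---|
| $1\le\alpha\le2(D-1)/D$ | $n^{-1/(D+1)}$ | $n^{-1/(D+1)}$ | $n^{-\alpha/(\alpha+D-1)}$ |
| $2(D-1)/D\le\alpha\le2$ | $n^{-1/(D+1)}$ | $n^{-\alpha/(\alpha+2(D-1))}$ | $n^{-\alpha/(\alpha+D-1)}$ |
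| $\alpha\ge2$ | $n^{-1/(D+1)}$ | $n^{-1/D}$ | $n^{-\alpha/(\alpha+D-1)}$ |

### 1.1 Related Studies

Petersen and Voigtlaender (2018) found the optimal approximation rate of deep ReLU networks for piecewise smooth functions. Their entropy bound on the squared error, $N^{-\alpha/(D-1)}$, does not distinguish depths. They also showed that the depth of an optimal ReLU network must grow with the smoothness.

For one hidden layer, the closest results we know leave a polynomial gap. From above, the Sobolev theory of Petrushev (1998) gives squared error about $N^{-1/D}$, since a jump has half a derivative in $L^2$. From below, Konovalov, Leviatan and Maiorov (2008) showed that, on radial functions, $N$ arbitrary ridge functions do no better than polynomials of degree $CN^{1/(D-1)}$. This gives $N^{-1/(D-1)}$ for the indicator of a ball. Ridgelet theory likewise shows that ridge functions are efficient for flat singularities and lose this efficiency on spherical ones (Candès, 1998, 2001). Thus the two extreme exponents in (3) have precedents. We show where each is sharp and identify the regime between them. Bounds for arbitrary ridge functions cannot give our lower bound for $\alpha<2$, as the remark in Section 4.1 explains.

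Eldan and Shamir (2016) and Safran and Shamir (2017) proved depth separations in growing dimension. We borrow from the former the observation that a windowed neuron has its Fourier transform near a line. In fixed dimension, Wang (2026) obtains sharp shallow rates on critical Besov classes. Elbrächter and Petersen (2026) separate DNNs from dictionaries with a lower Riesz bound, a condition that the family of all neurons does not satisfy.

Our upper bound uses Radon inversion (Carroll and Dickinson, 1989; Ito, 1991) and Maurey's sampling argument (see Barron, 1993). It cuts the singularity into plates with the proportions of $\alpha$-curvelets (Grohs et al., 2016).

### 1.2 Paper Organization

Sections 2 and 3 define the networks and the target functions. Section 4 states the main results, Section 5 compares the three kinds of estimators, and Section 6 concludes. The appendices contain the proofs.

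### 1.3 Notation

We write $I=[0,1]$, $d=D-1\ge1$ and $x=(x',x_D)$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on the fixed parameters of the problem, and not on $n$, $N$, $B$ or the target. The symbol $\tilde\Theta$ denotes matching bounds up to logarithmic factors. The Fourier transform is $\mathscr Fg(\zeta)=\int g(x)e^{-i\zeta\cdot x}dx$. In any dimension, $\psi_r$ is the tensor power of a fixed smooth even probability density, rescaled to have support in $\{\|x\|_\infty\le r\}$. Shannon entropy and mutual information, in nats, are $\mathsf H$ and $\mathsf I$.

## 2. Shallow Neural Networks

Let $\mathcal G(N,B)$ be the set of functions
$$g(x)=a_0+\sum_{i=1}^Na_i\,\eta(w_i\cdot x+b_i)$$
whose parameters are at most $B$ in absolute value and which satisfy $\|g\|_{L^\infty(I^D)}\le F_0$. This is the model of Imaizumi and Fukumizu with one hidden layer, with size measured by the number of neurons.

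**Assumption 1.** The activation $\eta$ is Lipschitz, and some linear combination $\varsigma(t)$ of $1$, $\eta(t)$ and $\eta(t+1)$ satisfies
$$|\varsigma(t)-\mathbf 1_{\{t\ge0\}}|\le C\min\{1,1/|t|\}.$$

Every activation admitted by Imaizumi and Fukumizu satisfies this. For a bounded one, take an affine function of $\eta(t)$, and otherwise take an affine function of $\eta(t+1)-\eta(t)$. Examples are the sigmoid, ReLU, leaky ReLU, softplus and Swish.

### 2.1 Regression Problem and Estimator

In (1), the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$ and is independent of the inputs. The law $P_X$ has a density bounded above and below by positive constants. We study any measurable choice of
$$\hat f^{\rm SH}\in\operatorname*{argmin}_{g\in\mathcal G(N,B)}\sum_{i=1}^n(Y_i-g(X_i))^2 .$$

## 3. Functions with Singularity

Let $H^\beta_F$ consist of the functions whose derivatives up to order $k=\lceil\beta\rceil-1$ are bounded by $F$, and whose derivatives of order $k$ are $(\beta-k)$-Hölder with constant $F$. Fix $F\ge1$, $J\ge1$ and $2\le M\le2^J$.

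Take $h_1,\dots,h_J\in H_F^\alpha(I^d)$ and coordinates $\iota_1,\dots,\iota_J$, and let $x_{-\iota}$ be $x$ with coordinate $\iota$ removed. Each $t\in\{\pm1\}^J$ defines a cell
$$I_t=\{x:\ t_j(x_{\iota_j}-h_j(x_{-\iota_j}))\ge0\text{ for all }j\}.$$
Group the cells into $M$ pieces $R_1,\dots,R_M$. The class $\mathcal F=\mathcal F^{PS}_{\alpha,\beta,M}$ of Imaizumi and Fukumizu consists of all the resulting functions $\sum_mf_m\mathbf 1_{R_m}$ with $f_m\in H_F^\beta(I^D)$, identified up to null sets. It contains $H_F^\beta(I^D)$ and every $\mathbf 1_{\{x_D\le h(x')\}}$ with $h\in H^\alpha_F(I^d)$. We assume $\alpha\ge1$ and $\beta\ge1/2$ throughout, so that $d\le\kappa\le D$.

## 4. Generalization Error of Shallow Networks

### 4.1 Approximation Result

Define
$$\mathcal A(N,B)=\sup_{f\in\mathcal F}\ \inf_{g\in\mathcal G(N,B)}\|f-g\|^2_{L^2(I^D)}.$$

**Theorem 1 (Lower Bound).** *Let $\eta$ be any Lipschitz function and let $F_0\in(0,\infty]$. For all $N,B\ge2$,*
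$$\mathcal A(N,B)\ge c\,\big(N\log^{2D+1}(NB)\big)^{-1/\kappa}.$$

The exponent $\kappa_0$ is forced already by indicator functions with a single hypersurface. The weights enter only through $\log B$, so the exponent is unchanged for $B$ as large as $\exp(N^{o(1)})$.

**Theorem 2 (Upper Bound).** *Under Assumption 1 there is a constant $C_0$ such that, for $N\ge2$, $F_0\ge C_0$ and $B\ge N^{C_0}$,*
$$\mathcal A(N,B)\le CN^{-1/\kappa}\log^CN .$$

**Remark (Role of the weight bound).** Polynomials of degree $k$ approximate $\mathcal F$ with squared error $O(1/k)$, and each is a sum of $O(k^d)$ ridge functions. Ridge functions with arbitrary profiles therefore achieve $N^{-1/d}$ for every $\alpha\ge1$. With unbounded weights, a specially constructed sigmoid can imitate arbitrary profiles (Maiorov and Pinkus, 1999). The bound $B$ excludes this by limiting the information that one neuron carries.

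### 4.2 Generalization Result

**Theorem 3 (Generalization Error).** *Suppose Assumption 1 holds. Fix $\epsilon\in(0,1/(D+1)]$ and sufficiently large constants $F_0$ and $b$, and set $B=n^b$. For all large $n$, uniformly over $4\le N\le n^{1-\epsilon}$ and over the choice of minimizer,*
$$\sup_{f^*\in\mathcal F}\mathbb E\|\hat f^{\rm SH}-f^*\|^2_{L^2(P_X)}=\tilde\Theta\Big(N^{-1/\kappa}+\frac Nn\Big).$$
*The minimum over these widths is $\tilde\Theta(n^{-1/(1+\kappa)})$, and $N=\lfloor n^{\kappa/(1+\kappa)}\rfloor$ attains this rate.*

The term $N/n$ is part of the lower bound. In this range of widths, least squares cannot confine its overfitting to a set of negligible volume.

### 4.3 Singularity Control with One Hidden Layer

We give an informal explanation of (3). At accuracy $\delta$, an $\alpha$-smooth hypersurface with $\alpha\le2$ consists of $s^{-d}$ flat plates of side $s=\delta^{1/\alpha}$ and thickness $\delta$. Each plate carries about one free bit, and a DNN stores each bit once.

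At frequency $1/\delta$ there are $\delta^{-d}$ distinguishable directions, and a neuron serves only one of them. The Fourier transform of one plate spreads over $s^{-d}$ directions. A shallow network must therefore store each bit $s^{-d}$ times, at a total cost of $s^{-2d}=\delta^{-2d/\alpha}$.

Two effects limit this regime. One direction has room for only $1/\delta$ bits, which caps the cost at $\delta^{-D}$. A curved hypersurface, however smooth, needs a neuron in a fixed fraction of all directions, which keeps the cost above $\delta^{-d}$.

## 5. Comparison with DNNs and Linear Estimators

A linear estimator has the form $\hat f^{\rm lin}(x)=\sum_i\Upsilon_i(x;X_1,\dots,X_n)Y_i$. The comparison requires its exact rate.

**Proposition 4 (Linear Estimators).**
$$\inf_{\hat f^{\rm lin}}\sup_{f^*\in\mathcal F}\mathbb E\|\hat f^{\rm lin}-f^*\|^2_{L^2(P_X)}\asymp n^{-1/(D+1)}.$$

This is an auxiliary result. At $\alpha=1$ it agrees with the lower bound $n^{-\alpha/(2\alpha+D-1)}$ of Korostelev and Tsybakov (1993) and of Imaizumi and Fukumizu. For isotropic convolution filters in the plane, the rate is due to Maleki, Narayan and Baraniuk (2012).

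**Corollary 5 (Phase Diagram).** *Choose the best width in Theorem 3, and ignore logarithmic factors.*

1. *Shallow least squares has a faster rate than every linear estimator if and only if $\alpha>2(D-1)/D$ and $\beta>1/2$.*
2. *It attains the DNN rate (2) if and only if $\beta\le D/(2\kappa_0)$. Otherwise it loses a power of $n$.*

*Proof.* The first condition is equivalent to $\kappa<D$. Since $\kappa_0>d/\alpha$ for every $\alpha\ge1$, the second is equivalent to $\kappa=\kappa_{\rm DL}$. ∎

In particular, one hidden layer loses a power of $n$ whenever $\beta>1$. For example, let $D=3$, $\alpha=3/2$ and $\beta=2$. The linear, shallow and deep rates are $n^{-1/4}$, $n^{-3/11}$ and $n^{-3/7}$. By Theorem 1, a shallow network with polynomial weights that attains $n^{-3/7}$, by any training method, needs about $n^{8/7}$ neurons or more. A DNN needs about $n^{4/7}$ parameters.

## 6. Conclusion

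The advantage found by Imaizumi and Fukumizu has two parts. Learning the features in one layer lowers the exponent from $D$ to $\kappa$, and composition lowers it from $\kappa$ to $\kappa_{\rm DL}$. We have not determined the logarithmic factors, the rate for particular activations with unbounded weights, or the risk of least squares near and beyond interpolation.

## Appendix A. Proof Overview

For Theorem 1, we restrict Fourier transforms to rays. On each ray we compare the information in the target with the information in the neurons that point along it, and then we integrate over the rays. A random multiscale hypersurface keeps different plates distinguishable along a typical ray.

For Theorem 2, we write the target as an integral of slab indicators and sample slabs. A smooth bump on any ellipsoid of least width $\delta$ costs $O(\sqrt\delta)$ in this integral. This uniformity is what handles intersections of hypersurfaces.

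## Appendix B. Proof of Theorem 1

**Lemma 6 (Describing a Random Sum).** *Let $e_1,\dots,e_k$ be vectors in a real Hilbert space with Gram matrix $\Gamma$. Let $\varepsilon$ be uniform on $\{\pm1\}^k$. Let $U$ and $W$ be finitely valued random variables, with $U$ independent of $\varepsilon$. For every function $\Psi$,*
$$\mathbb E\Big\|\sum_j\varepsilon_je_j-\Psi(W,U)\Big\|^2\ge\operatorname{tr}\Gamma-\|\Gamma\|_{\rm HS}\sqrt{2\mathsf H(W)} .$$

*Proof.* Put $\bar\varepsilon=\mathbb E[\varepsilon\mid W,U]$ and $\Sigma=\mathbb E\,\bar\varepsilon\bar\varepsilon^\top$. The conditional mean is the best choice of $\Psi$, so the left side is at least $\operatorname{tr}\Gamma-\operatorname{tr}(\Gamma\Sigma)$. Pinsker's inequality and independence give
$$\operatorname{tr}\Sigma\le2\sum_j\mathsf I(\varepsilon_j;W,U)\le2\,\mathsf I(\varepsilon;W,U)=2\,\mathsf I(\varepsilon;W\mid U)\le2\mathsf H(W).$$
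The eigenvalues of $\Sigma$ lie in $[0,1]$, so $\|\Sigma\|_{\rm HS}^2\le\operatorname{tr}\Sigma$. Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 1.* For a large integer $L$ and a large constant $C_1$, put
$$s=2^{-L},\qquad\delta=s^{\min\{\alpha,2\}},\qquad\lambda=\frac1{2D\delta},\qquad m=\lceil C_1\log(NB/\delta)\rceil .$$
We show that, for a small constant $c_*$,
$$\mathcal A(N,B)<c_*\delta\quad\Longrightarrow\quad\delta^{-\kappa}\le CNm^{2D+1}. \tag{4}$$
To deduce the theorem, take $\delta$ within a factor $4$ of $c'(N\log^{2D+1}(NB))^{-1/\kappa}$. Then $m\le C\log(1/c')\log(NB)$, so the conclusion of (4) fails when $c'$ is small. From now on we assume the hypothesis of (4).

**Step (i). Each neuron serves few directions.** Define
$$\chi=\mathbf 1_{[1/8,7/8]^D}*\psi_{1/16}*(\psi_{1/(16m)})^{*m}.$$
This is a tensor product with values in $[0,1]$. It is supported in $I^D$ and equals $1$ on $[1/4,3/4]^D$. Its derivatives of any fixed order are bounded independently of $m$. Placing one derivative on each of the last $m$ factors gives $\|\partial_\nu^m\chi\|_{L^1}\le(C_2m)^m$ for every unit vector $\nu$.

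For $p\in P=[-2,2]^d$, define
$$T_pg(\tau)=\int\chi(x)g(x)e^{-i\tau(x_D-p\cdot x')}dx,\qquad\tau\in[\lambda,2\lambda].$$
We view $T_pg$ in $L^2([\lambda,2\lambda],d\tau/\lambda)$, with the real part of the inner product. The substitution $\zeta=\tau(-p,1)$ has Jacobian $\tau^d$, so Plancherel's theorem gives
$$\int_P\|T_pg\|^2dp\lesssim\delta^D\|g\|^2_{L^2(I^D)}. \tag{5}$$

Let $g\in\mathcal G(N,B)$. Round its parameters toward zero to multiples of $e^{-m}$. This changes $g$ by at most $CNBe^{-m}$ on $I^D$. Each of the $N+1$ rounded terms is one of at most $e^{Cm}$ functions and is bounded by $CB^2$.

Attach to each rounded term a line through the origin that contains its weight vector, using any line for a constant term. Call the term *active at $p$* if $(-p,1)$ is within distance $3C_2m/\lambda$ of that line. Let $g_p$ be the sum of the active terms and $N_p$ their number. If a term is active at both $p,p'\in P$, then $|p-p'|\le|(-p,1)\wedge(-p',1)|\lesssim m\delta$. Hence
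$$\int_PN_p\,dp\lesssim N(m\delta)^d. \tag{6}$$

For an inactive term, there is a unit vector $\nu$ orthogonal to its line with $\nu\cdot\tau(-p,1)\ge3C_2m$. The term is constant along $\nu$. Integrating by parts $m$ times along $\nu$ bounds its image under $T_p$ by $CB^23^{-m}$. Thus $\|T_p(g-g_p)\|\le\delta^{D+1}$ when $C_1$ is large. With (5), every $f\in\mathcal F$ has a network $g$ such that
$$\int_P\|T_pf-T_pg_p\|^2dp\le C(c_*+\delta)\,\delta^{D+1}. \tag{7}$$

**Step (ii). A curved hypersurface uses many directions.** Let $z_0$ be the center of $I^d$, and let $h(x')=\frac12+\frac{c_0}2|x'-z_0|^2$ with $c_0$ small. The functions $\mathbf 1_{\{x_D\le h\}}$ and $\mathbf 1_{\{x_D\le h+\delta\}}$ belong to $\mathcal F$. Their difference is the indicator of a layer $E$, and
$$T_p\mathbf 1_E(\tau)=\int_0^\delta e^{-i\tau u}du\int\chi(x',\tfrac12)\,e^{-i\tau(h(x')-p\cdot x')}dx' .$$
The first factor has modulus at least $\delta/2$. For $p\in P_0=[-c_0/4,c_0/4]^d$, the quadratic phase is stationary at $z_0+p/c_0$, where the cutoff equals $1$. By stationary phase, the second factor has modulus $(2\pi/(c_0\tau))^{d/2}(1+O(1/\tau))$, uniformly in $p$ and $m$. Therefore $\|T_p\mathbf 1_E\|^2\gtrsim\delta^{D+1}$ on $P_0$.

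Apply (7) to both functions. The set of $p\in P_0$ at which neither network has an active term has measure $O(c_*+\delta)$. This is at most half the measure of $P_0$ for small $c_*$ and $\delta$. By (6),
$$N(m\delta)^d\gtrsim1. \tag{8}$$
This gives $\delta^{-\kappa_0}\lesssim Nm^d$ when $\alpha\ge2$. In Steps (iii) and (iv) we assume $1\le\alpha<2$, so $\delta=s^\alpha$.

**Step (iii). A hypersurface with well spread tangent planes.** Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ that is supported in $(-1,1)^d$ and equals $1$ near $[-1/2,1/2]^d$. Let $Q$ run over the dyadic cubes in $I^d$ with side $r_Q\in[s/2,1/2]$, and let $z_Q$ be the center of $Q$. With independent $(u_Q,v_Q)$ uniform on $[-1,1]\times[-1,1]^d$, set
$$h_0(y)=\frac12+\frac{c_0}L\sum_Qr_Q^\alpha\,\varphi\Big(\frac{y-z_Q}{r_Q}\Big)\Big(u_Q+v_Q\cdot\frac{y-z_Q}{r_Q}\Big).$$
The sum over cubes of one side $r$ has derivatives of order $k\le2$ bounded by $Cr^{\alpha-k}$, so its $H^\alpha$ norm is bounded. There are $L+1$ sides. Hence $h_0-1/2$ always has $H^\alpha$ norm $O(c_0)$.

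Let $Z$ be the set of centers of the dyadic cubes of side $s$ in $[1/4,3/4]^d$. Define
$$Z_p=\{z\in Z:\|p-\nabla h_0(z)\|_\infty\le\delta/s\},\qquad t_z(p)=h_0(z)-p\cdot z,$$
$$\mathcal T=\int_P|Z_p|\,dp,\qquad\mathcal C=\int_P\sum_{z,z'\in Z_p}\min\Big\{1,\frac{\delta^2}{|t_z(p)-t_{z'}(p)|^2}\Big\}dp .$$
Since $\delta/s\le1$ and $c_0$ is small, $\mathcal T=|Z|(2\delta/s)^d\asymp\delta^ds^{-2d}$.

We now bound $\mathbb E\,\mathcal C$. Take $z\ne z'$ and put $\varrho=\|z-z'\|_\infty$. Choose $Q\ni z$ with $\varrho/4<r_Q\le\varrho/2$. The cutoff of $Q$ equals $1$ near $z$ and vanishes near $z'$. Condition on all variables except $(u_Q,v_Q)$. Then $(h_0(z'),\nabla h_0(z'))$ is fixed. The pair $(h_0(z),\nabla h_0(z))$ is a triangular affine image of $(u_Q,v_Q)$, so its density is at most
$$CL^D\varrho^{-\gamma},\qquad\gamma=\alpha+(\alpha-1)d .$$
For each $p$ with $z'\in Z_p$, the conditional expected contribution of $z$ is therefore at most
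$$CL^D\varrho^{-\gamma}\,(2\delta/s)^d\int_{\mathbb R}\min\{1,\delta^2/t^2\}\,dt\lesssim L^D(s/\varrho)^\gamma .$$
Moreover,
$$\sum_{z\ne z'}(s/\varrho)^\gamma\lesssim\sum_{k\le1/s}k^{d-1-\gamma}\lesssim L\max\{1,s^{\gamma-d}\}.$$
The diagonal terms contribute $\mathcal T$. Thus $\mathbb E\,\mathcal C\lesssim L^{D+1}\max\{1,s^{\gamma-d}\}\,\mathcal T$. Fix a realization of $h_0$ with $\mathcal C\le\mathbb E\,\mathcal C$. Since $d+\gamma=\alpha D$,
$$\frac{\mathcal T^2}{\mathcal C}\gtrsim L^{-D-1}\delta^d\min\{s^{-2d},s^{-\alpha D}\}=L^{-D-1}\delta^{d-\kappa_0}. \tag{9}$$

**Step (iv). Count the information in each direction.** Let $\omega$ be uniform on $\{0,1\}^Z$, and put
$$h_\omega(y)=h_0(y)+c_0\delta\sum_{z\in Z}\omega_z\,\varphi\big(2(y-z)/s\big),\qquad f_\omega=\mathbf 1_{\{x_D\le h_\omega(x')\}}.$$
For small $c_0$, every $h_\omega$ lies in $H^\alpha_F$ and takes values in $[1/4,3/4]$. The bumps have disjoint supports, so
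$$f_\omega=\mathbf 1_{\{x_D\le h_0\}}+\sum_z\omega_z\mathbf 1_{E_z},$$
where the sets $E_z\subset[1/4,3/4]^D$ are disjoint and have a common volume $v\asymp\delta s^d$. In particular, $v^2\mathcal T\asymp\delta^{D+1}$.

For $z\in Z_p$ and $x\in E_z$, Taylor's formula gives
$$|x_D-p\cdot x'-t_z(p)|\le Cc_0\delta+d\delta/2\le D\delta. \tag{10}$$
Let $\Gamma_p$ be the Gram matrix of $(T_p\mathbf 1_{E_z})_{z\in Z_p}$. By (10), the phase on $E_z$ stays within $1$ of $\tau t_z(p)$. Hence $|T_p\mathbf 1_{E_z}(\tau)|\ge v\cos1\ge v/2$. Also,
$$\Big|\lambda^{-1}\int_\lambda^{2\lambda}e^{-i\tau t}d\tau\Big|\le\min\Big\{1,\frac2{\lambda|t|}\Big\},$$
so (10) gives $|(\Gamma_p)_{zz'}|\lesssim v^2\min\{1,\delta/|t_z(p)-t_{z'}(p)|\}$. Therefore
$$\int_P\operatorname{tr}\Gamma_p\,dp\ge\frac{v^2\mathcal T}4,\qquad\int_P\|\Gamma_p\|_{\rm HS}^2\,dp\lesssim v^4\mathcal C. \tag{11}$$

For each $\omega$, choose a network $g_\omega$ satisfying (7), and let $g_{\omega,p}$ be its active part. Listing the active terms gives a prefix code for $g_{\omega,p}$ of length at most $Cm(N_p+1)$. By (6) and (8),
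$$\mathcal H:=\int_P\mathsf H(g_{\omega,p})\,dp\lesssim m\big(N(m\delta)^d+1\big)\lesssim Nm^D\delta^d. \tag{12}$$

For fixed $p$, let $U=(\omega_z)_{z\notin Z_p}$ and $\varepsilon_z=2\omega_z-1$. Then $T_pf_\omega$ equals $\frac12\sum_{z\in Z_p}\varepsilon_zT_p\mathbf 1_{E_z}$ plus a function of $U$. Apply Lemma 6 with $W=g_{\omega,p}$ and integrate over $p$. By (7), (11) and Cauchy–Schwarz,
$$C(c_*+\delta)\delta^{D+1}\ge\frac{v^2\mathcal T}4-Cv^2\sqrt{\mathcal C\mathcal H}.$$
For small $c_*$ and $\delta$, the left side is at most $v^2\mathcal T/8$. Hence $\mathcal H\gtrsim\mathcal T^2/\mathcal C$. Now (9), (12) and $L\lesssim m$ give $\delta^{-\kappa_0}\lesssim Nm^{2D+1}$.

**Step (v). The smooth part.** There are at most $e^{CNm}$ rounded networks, and they cover $H_F^\beta(I^D)$ in $L^2$ with radius $C\sqrt\delta$. The metric entropy of this class at that radius is at least $c\,\delta^{-D/(2\beta)}$, by the standard packing with disjoint bumps. Thus $\delta^{-D/(2\beta)}\lesssim Nm$. Together with Steps (ii) and (iv), this proves (4). ∎

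## Appendix C. Proof of Theorem 2

Let $\delta=2^{-L}$ and $\Omega=[-1,2]^D$. A *slab* is a set $S=\{a\le\theta\cdot x<b\}$ with $|\theta|=1$. Its width is $b-a$, and we put $w(S)=\max\{b-a,\delta\}$. Define the seminorm
$$\|g\|_{\rm sl}=\inf\Big\{\int w(S)^{1/2}d|\mu|(S):\ g(x)=\int\mathbf 1_S(x)\,d\mu(S)\text{ for all }x\in\Omega\Big\},$$
where $\mu$ ranges over signed measures. Only $\Omega$ matters, so we may assume $|a|,|b|\le C$.

**Lemma 7 (Sampling).** *Suppose $\|g\|_{\rm sl}<V$ with $1\le V\le\delta^{-C'}$. Let $\bar g(x)=\mathbb E\,g(x-z)$, where $z$ is uniform in the ball of radius $\delta$. There is a network $\tilde g$ with at most $CV^2\delta^{-1}L$ neurons and parameters at most $\delta^{-C}$ such that*
$$\|\tilde g-\bar g\|^2_{L^2(I^D)}\le C\delta,\qquad\|\tilde g-\bar g\|_{L^\infty(I^D)}\le C.$$

*Proof.* Put $\Lambda=V^2\delta^{-3}$ and
$$\varsigma_S(x)=\varsigma(\Lambda(\theta\cdot x-a))-\varsigma(\Lambda(\theta\cdot x-b)).$$
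This bounded function uses four neurons. The variable $\theta\cdot z$ has density at most $C/\delta$ on $[-\delta,\delta]$. Assumption 1 and $\min\{1,1/|t|\}\le|t|^{-1/2}$ give, for every $x$,
$$\mathbb E_z|\varsigma_S(x-z)-\mathbf 1_S(x-z)|\lesssim(\Lambda\delta)^{-1/2}=\delta/V. \tag{13}$$

Choose a representing measure $\mu$ of cost $V_0\le V$. Its total mass is at most $V/\sqrt\delta$. Draw $S$ from $w^{1/2}|\mu|/V_0$, independently of $z$, and set
$$U(x)=V_0\,\frac{d\mu}{d|\mu|}(S)\,w(S)^{-1/2}\,\varsigma_S(x-z).$$
Then $|U|\lesssim V/\sqrt\delta$. By (13), $|\mathbb EU-\bar g|\lesssim\sqrt\delta$ on $I^D$. Since $\mathbb E_z\|\varsigma_S(\cdot-z)\|^2_{L^2(I^D)}\lesssim w(S)$, we also have $\mathbb E\|U\|^2_{L^2(I^D)}\lesssim V^2$.

Let $\tilde g$ be the average of $\lceil CV^2\delta^{-1}L\rceil$ independent copies of $U$. Markov's inequality gives $\|\tilde g-\mathbb EU\|^2_{L^2(I^D)}\lesssim\delta$ with probability at least $3/4$. Every realization of $U$ is $\delta^{-C}$-Lipschitz. Hoeffding's inequality on a grid of $\delta^{-C}$ points therefore gives $\|\tilde g-\mathbb EU\|_{L^\infty(I^D)}\le1$ with probability at least $3/4$. Some realization satisfies both bounds. ∎

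We bound $\|\cdot\|_{\rm sl}$ with two identities. For real $g\in C_c^\infty(\mathbb R^D)$, Fourier inversion in polar coordinates gives
$$g(y)=\int_{\mathbb S^d}G_\theta(\theta\cdot y)\,d\theta,\qquad\mathscr FG_\theta(\tau)=c_D|\tau|^d\,\mathscr Fg(\tau\theta), \tag{14}$$
with real $G_\theta$. For $G\in C^1(\mathbb R)$ and $r>0$,
$$G=\sum_{k\in\mathbb Z}\Big(G(kr)\mathbf 1_{[kr,(k+1)r)}+\int_{kr}^{(k+1)r}G'(t)\mathbf 1_{[t,(k+1)r)}\,dt\Big). \tag{15}$$
The intervals in (15) have length at most $r$, and the total mass is at most $r^{-1}\|G\|_{L^1}+2\|G'\|_{L^1}$.

**Lemma 8 (Bumps on Ellipsoids).** *Let $g$ be smooth and supported in a ball of radius $C$ about the origin, with derivatives up to order $D+1$ bounded by $C$. For every positive definite matrix $A$ and every $x_0$,*
$$\|g(A(\cdot-x_0))\|_{\rm sl}\lesssim\|A\|_{\rm op}^{-1/2}+\sqrt\delta .$$

*Proof.* Both $\mathscr Fg$ and its gradient are $O((1+|\zeta|)^{-D-1})$. Since $d\ge1$, the functions $\mathscr FG_\theta$ and $\tau\mathscr FG_\theta$ and their first derivatives are bounded in $L^2(\mathbb R)$. Hence $\|G_\theta\|_{L^1}+\|G_\theta'\|_{L^1}\le C$. Apply (15) with $r=1$. After substituting $y=A(x-x_0)$, the slabs belonging to $\theta$ have width at most $1/|A\theta|$. If $\nu$ is a top unit eigenvector of $A$, then
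$$\int_{\mathbb S^d}|A\theta|^{-1/2}d\theta\le\|A\|_{\rm op}^{-1/2}\int_{\mathbb S^d}|\nu\cdot\theta|^{-1/2}d\theta\lesssim\|A\|_{\rm op}^{-1/2}.\qquad∎$$

**Lemma 9 (Isotropic Part).** *Let $1/2\le\beta\le1$. Let $R$ have compact support, with $\|R\|_{L^2}\le K$ and $\|R(\cdot-z)-R\|_{L^2}\le K|z|^\beta$ for $\|z\|_\infty\le1$. Let $u$ be the least power of two with $u\ge\delta^{1/(2\beta)}$. Then*
$$\|R-R*\psi_u\|_{L^2}\lesssim K\sqrt\delta,\qquad\|R*\psi_u\|_{\rm sl}\lesssim KL\,\delta^{1/2-D/(4\beta)}.$$

*Proof.* The first bound follows from Minkowski's inequality. For the second, write $R*\psi_u=\sum_rg_r$ over dyadic $r\in[u,1]$, where $g_1=R*\psi_1$ and $g_r=R*(\psi_r-\psi_{2r})$ for $r<1$. Then $\|\partial^ag_r\|_{L^2}\le C_aKr^{\beta-|a|}$ for every multi-index $a$. Applying Plancherel's theorem to (14) for $g_r$ gives
$$\int_{\mathbb S^d}\|G_\theta^{(j)}\|_{L^2}^2\,d\theta=C\int|\zeta|^{d+2j}|\mathscr Fg_r|^2d\zeta\lesssim K^2r^{2\beta-d-2j},\qquad j=0,1 .$$
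Only a bounded range of arguments of $G_\theta$ matters on $\Omega$, and on that range $L^1$ norms are bounded by $L^2$ norms. Since $r\ge\delta$, (15) gives
$$\|g_r\|_{\rm sl}\lesssim r^{1/2}\cdot Kr^{\beta-d/2-1}=Kr^{\beta-D/2}\le Ku^{\beta-D/2}.$$
There are at most $L+1$ values of $r$. ∎

*Proof of Theorem 2.*

**Step (i). Reductions.** There are $2^J$ cells, so it suffices to approximate one function $f\mathbf 1_{I_t}$ with $f\in H_F^\beta$. Extend $f$ and the $h_j$ to compactly supported functions on the whole space, with comparable Hölder norms. Put $\rho_j(x)=t_j(x_{\iota_j}-h_j(x_{-\iota_j}))$ and $f^\circ=f\prod_j\mathbf 1_{\{\rho_j\ge0\}}$. The hypersurfaces are Lipschitz graphs and $\beta\ge1/2$, so
$$\|f^\circ(\cdot-z)-f^\circ\|_{L^2}\lesssim|z|^{1/2}. \tag{16}$$
We will construct $g$ with
$$\|g-f^\circ\|_{L^2(\mathbb R^D)}\lesssim L\sqrt\delta,\qquad\|g\|_{L^\infty}\le C,\qquad\|g\|_{\rm sl}\lesssim L^{J+1}\delta^{(1-\kappa)/2}. \tag{17}$$
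Given (17), Lemma 7 and (16) yield a bounded network with $O(L^{2J+3}\delta^{-\kappa})$ neurons, parameters at most $\delta^{-C}$, and squared error $O(L^2\delta)$. Taking the largest $L$ that the budget $N$ allows proves the theorem. For bounded $N$, the zero network suffices.

If $\kappa=D$, then (17) follows from (16) and Lemma 9 with $R=f^\circ$ and exponent $1/2$. Suppose $\kappa<D$. By (3), lowering $\alpha$ and $\beta$ if necessary, we may assume
$$\alpha=2d/\kappa\in(1,2],\qquad\beta=D/(2\kappa)\in(1/2,1].$$

**Step (ii). Separate the singular part.** For $0\le\ell\le L$, put $\delta_\ell=2^{-\ell}$, $s_\ell=\delta_\ell^{1/\alpha}$ and $\rho_{j,\ell}=\rho_j*\psi_{s_\ell}$. Let $\pi_j$ be the affine Taylor polynomial of $\rho_j$ at a point $x_0$. Convolution with $\psi_r$ preserves affine functions. Hence, for $\ell'\in\{\ell-1,\ell\}$ and every multi-index $a$,
$$|\partial^a(\rho_{j,\ell'}-\pi_j)(x)|\le C_a\,\delta_\ell s_\ell^{-|a|}\qquad\text{when }|x-x_0|\le Cs_\ell. \tag{18}$$
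In particular, $|\rho_{j,\ell}-\rho_j|\lesssim\delta_\ell$.

Fix a smooth $\Xi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,-1]$ and equals $1$ on $[1,\infty)$. Set
$$\chi_\ell=\prod_j\Xi(\rho_{j,\ell}/\delta_\ell),\qquad\Delta_\ell=\chi_\ell-\chi_{\ell-1}.$$
Then $|\Delta_\ell|\le1$ and $|\nabla\Delta_\ell|\lesssim1/\delta_\ell$, and $\Delta_\ell$ is supported in $\bigcup_j\{|\rho_j|\le C\delta_\ell\}$.

Let $(\phi_q)$, $q\in s_\ell\mathbb Z^D$, be a partition of unity made of rescaled translates of one smooth bump, and put $f_\ell=\sum_qf(q)\phi_q$. These functions are uniformly $\beta$-Hölder and are supported in a fixed ball $\mathbb B$. They satisfy $|f-f_\ell|\lesssim s_\ell^\beta\le\delta_\ell^{\beta/2}$. We have
$$f\chi_L=R+\sum_{\ell=1}^Lf_\ell\Delta_\ell,\qquad R=f\chi_0+\sum_{\ell=1}^L(f-f_\ell)\Delta_\ell .$$
The function $R$ is bounded by a constant. Translation by $z$ changes the $\ell$-th summand of $R$ in $L^2$ by at most
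$$C|z|^\beta+C\delta_\ell^{\beta/2}\,\delta_\ell^{1/2}\min\{1,|z|/\delta_\ell\}\lesssim|z|^\beta\big(1+\delta_\ell^{(1-\beta)/2}\big)\lesssim|z|^\beta .$$
So Lemma 9 applies with $K=CL$. Define
$$g=R*\psi_u+\sum_\ell f_\ell\Delta_\ell=f\chi_L-(R-R*\psi_u).$$
Since $\|f\chi_L-f^\circ\|_{L^2}\lesssim\sqrt\delta$, the first two bounds in (17) hold. Also $\|R*\psi_u\|_{\rm sl}\lesssim L^2\delta^{(1-\kappa)/2}$.

**Step (iii). Cut the singular part into bumps.** Expand $\Delta_\ell$ into $J$ products by changing one factor at a time. In each product, expand every unchanged factor by
$$\Xi(\rho/\delta_{\ell'})=\Xi(\rho)+\sum_{k=1}^{\ell'}\big(\Xi(\rho/\delta_k)-\Xi(\rho/\delta_{k-1})\big).$$
This writes $\Delta_\ell$ as a sum of at most $J(L+1)^{J-1}$ products $\prod_jb_j$. Each product has scales $u_j\in[\delta_\ell,1]$ with the following properties.

- Each $b_j$ is a smooth function of $(\rho_{j,\ell}/u_j,\rho_{j,\ell-1}/u_j)$ with uniformly bounded derivatives.
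- On $\mathbb B$, $b_j\ne0$ implies $|\rho_j|\le Cu_j$.
- At least one $u_j$ equals $\delta_\ell$.

Consider a nonzero bump $b=\phi_q\prod_jb_j$ with $f(q)\ne0$. Choose $x_0$ with $b(x_0)\neq0$. Put $\nu_j=\nabla\rho_j(x_0)$, so that $|\nu_j|\ge1$, and define
$$A=\Big(s_\ell^{-2}\,\mathrm{Id}+\sum_ju_j^{-2}\nu_j\nu_j^\top\Big)^{1/2},\qquad y=A(x-x_0).$$
On the support of $b$, we have $|x-x_0|\lesssim s_\ell$ and, by Taylor's formula, $|\nu_j\cdot(x-x_0)|\lesssim u_j$. Hence $|y|\le C$ there.

Moreover, $\|A^{-1}\|_{\rm op}\le s_\ell$ and $|A^{-1}\nu_j|\le u_j$. With (18), this bounds the $y$-derivatives of positive order of $\phi_q$ and of $\rho_{j,\ell'}/u_j$ on the support of $\phi_q$. So $b$, as a function of $y$, satisfies the hypotheses of Lemma 8. Since $\|A\|_{\rm op}\ge1/\delta_\ell$, we get $\|b\|_{\rm sl}\lesssim\sqrt{\delta_\ell}$.

Because $\delta_\ell\le s_\ell$, only $O(s_\ell^{-d})$ of the $\phi_q$ meet the support of $\Delta_\ell$ in $\mathbb B$. Therefore
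$$\sum_{\ell=1}^L\|f_\ell\Delta_\ell\|_{\rm sl}\lesssim L^{J-1}\sum_{\ell=1}^L\delta_\ell^{1/2-d/\alpha}\le L^J\delta^{(1-\kappa)/2}.$$
This proves (17). ∎

## Appendix D. Proof of Theorem 3

Rounding the parameters shows that $\mathcal G(N,B)$ has a $1/n$-net $\mathcal N\subset\mathcal G(N,B)$ in the supremum norm with $\log|\mathcal N|\le C_3N\log n$.

**Step (i). Upper bound.** For Gaussian noise, a bounded target and a uniformly bounded class $\mathcal G$ with a $1/n$-net $\mathcal N$, least squares satisfies
$$\mathbb E\|\hat f-f^*\|^2_{L^2(P_X)}\lesssim\inf_{g\in\mathcal G}\|g-f^*\|^2_{L^2(P_X)}+\frac{1+\log|\mathcal N|}n$$
(Schmidt-Hieber, 2020, Lemma 4). The upper bound follows from this and Theorem 2.

Theorem 1 supplies the term $N^{-1/\kappa}$ in the lower bound. It remains to show that the risk at $f^*=0$ is at least $cN\log n/n$.

**Step (ii). Networks can fit the noise.** When $f^*=0$, the estimator maximizes
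$$\Phi(g)=2\sum_i\xi_ig(X_i)-\sum_ig(X_i)^2 .$$
With probability $1-O(1/n)$, the first coordinates of the inputs are $n^{-3}$-separated. Condition on such a design and order the inputs by their first coordinate.

Let $k=\lceil c_1\log n\rceil$. Since $N\le n^{1-\epsilon}$, we can form $\lfloor N/4\rfloor$ disjoint groups, each consisting of at least $n^{\epsilon/2}$ disjoint runs of $k$ consecutive inputs. In each group, select the run with the largest noise sum. This sum has expectation at least $c\sigma\sqrt{k\epsilon\log n}$, which exceeds $k$ when $c_1$ is small and $n$ is large.

Enclose each selected run in a slab orthogonal to the first axis, with margin $n^{-3}/2$. Let $g$ be the sum of the functions $\varsigma_S$ from Lemma 7 for these slabs, now with $\Lambda=n^6$. The slabs are disjoint, and any point lies within $n^{-3}/4$ of at most two of their faces. Hence $|g|\le C$, so $g\in\mathcal G(N,B)$. At each input, $g$ is within $O(n^{-2})$ of the indicator of the selected runs. Its expected value of $\Phi$ is thus at least $\lfloor N/4\rfloor k-O(1/n)$.

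Since $\Phi(\hat f^{\rm SH})\ge\Phi(0)=0$ for every design, we obtain
$$\mathbb E\sum_i\xi_i\hat f^{\rm SH}(X_i)\ge\tfrac12\,\mathbb E\,\Phi(\hat f^{\rm SH})\ge c_2N\log n. \tag{19}$$

**Step (iii). Networks of small norm cannot.** For fixed $t>0$ and $|g|\le F_0$, convexity gives
$$\mathbb E\,e^{t\xi_1g(X_1)}=\mathbb E\,e^{t^2\sigma^2g(X_1)^2/2}\le\exp\big(C_t\|g\|^2_{L^2(P_X)}\big).$$
By Jensen's inequality,
$$\mathbb E\max_{g\in\mathcal N}\Big\{t\sum_i\xi_ig(X_i)-nC_t\|g\|^2_{L^2(P_X)}\Big\}\le C_3N\log n .$$
Apply this to the net point nearest to $\hat f^{\rm SH}$ and use (19). We get
$$t\,c_2N\log n\le C_3N\log n+t\sigma+\frac{2C_t}n+2nC_t\,\mathbb E\|\hat f^{\rm SH}\|^2_{L^2(P_X)}.$$
The constant choice $t=2C_3/c_2$ gives $\mathbb E\|\hat f^{\rm SH}\|^2_{L^2(P_X)}\gtrsim N\log n/n$ for large $n$. ∎

## Appendix E. Proof of Proposition 4

**Upper bound.** Average the responses over cubes of side $r$, and use zero on empty cubes. Cubes that meet a hypersurface have total volume $O(r)$. On every other cube, the squared oscillation of $f^*$ is $O(r)$. The noise and the empty cubes contribute $O(1/(nr^D))$. Take $r\asymp n^{-1/(D+1)}$.

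**Lower bound.** Let $e^2$ be the worst-case risk of a linear estimator in $L^2(I^D)$, which is comparable to its risk in $L^2(P_X)$. Write $Af=\sum_if(X_i)\Upsilon_i$. The bias–variance decomposition gives
$$\sigma^2\,\mathbb E\sum_i\|\Upsilon_i\|^2\le e^2,\qquad\mathbb E\|Af-f\|^2\le e^2\quad(f\in\mathcal F).$$

Let $\vartheta=\sum_{k=0}^D(-1)^k\binom Dk\mathbf 1_{(-\infty,k]}$. It is supported in $[0,D]$, and $|\mathscr F\vartheta(\tau)|=|2\sin(\tau/2)|^D/|\tau|$. Thus $|\mathscr F\vartheta(\tau)|^2\lesssim|\tau|^d$. Define $r$ by $\sqrt r\,\|\vartheta\|_{L^2}=2^{D+1}e$. We may assume $r\le1/(8D)$, since otherwise $e\ge c$.

Draw $(p,t)$ uniformly from $[-\frac1{8d},\frac1{8d}]^d\times[\frac38,\frac58]$, and put $u(x)=\vartheta((x_D-p\cdot x'-t)/r)$. Then $\|u\|_{L^2(I^D)}=2^{D+1}e$. Also, $u$ is a linear combination of members of $\mathcal F$ whose coefficients have absolute sum $2^D$. Hence $\mathbb E\langle Au,u\rangle\ge\|u\|^2/2\gtrsim r$.

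Let $K(x,y)=\mathbb E\,u(x)u(y)$, viewed as a positive operator on $L^2(I^D)$. Its trace is $O(r)$. Plancherel's theorem in $t$, followed by the substitution $\zeta=\tau(-p,1)$, gives
$$\langle K\phi,\phi\rangle\lesssim\iint r^2|\mathscr F\vartheta(r\tau)|^2\,|\mathscr F\phi(-\tau p,\tau)|^2\,dp\,d\tau\lesssim r^{D+1}\|\phi\|^2 .$$
Thus $\|K\|_{\rm HS}^2\lesssim r^{D+2}$. By Cauchy–Schwarz and the upper bound on the design density,
$$r\lesssim\mathbb E\sum_i\langle\Upsilon_i,K(X_i,\cdot)\rangle\lesssim e\sqrt{n\,r^{D+2}} .$$
Since $r\asymp e^2$, this yields $e^2\gtrsim n^{-1/(D+1)}$. ∎

## References

- Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory* 39.
- Candès, E. J. (1998). *Ridgelets: Theory and Applications.* PhD thesis, Stanford University.
- Candès, E. J. (2001). Ridgelets and the representation of mutilated Sobolev functions. *SIAM J. Math. Anal.* 33.
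- Carroll, S. M. and Dickinson, B. W. (1989). Construction of neural nets using the Radon transform. *IJCNN*.
- Elbrächter, D. and Petersen, P. (2026). Compositional approximation can strictly outperform superpositional approximation. arXiv:2606.08727.
- Eldan, R. and Shamir, O. (2016). The power of depth for feedforward neural networks. *COLT*.
- Grohs, P., Keiper, S., Kutyniok, G. and Schäfer, M. (2016). Cartoon approximation with α-curvelets. *J. Fourier Anal. Appl.* 22.
- Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.* 23. arXiv:2011.02256.
- Ito, Y. (1991). Representation of functions by superpositions of a step or sigmoid function and their applications to neural network theory. *Neural Networks* 4.
- Konovalov, V. N., Leviatan, D. and Maiorov, V. E. (2008). Approximation by polynomials and ridge functions of classes of s-monotone radial functions. *J. Approx. Theory* 152.
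- Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer.
- Maiorov, V. and Pinkus, A. (1999). Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25.
- Maleki, A., Narayan, M. and Baraniuk, R. G. (2012). Suboptimality of nonlocal means for images with sharp edges. *Appl. Comput. Harmon. Anal.* 33.
- Petersen, P. and Voigtlaender, F. (2018). Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Networks* 108.
- Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. *SIAM J. Math. Anal.* 30.
- Safran, I. and Shamir, O. (2017). Depth-width tradeoffs in approximating natural functions with neural networks. *ICML*.
- Schmidt-Hieber, J. (2020). Nonparametric regression using deep neural networks with ReLU activation function. *Ann. Statist.* 48.
- Wang, Y. (2026). Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418.
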